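\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mom}{\mathrm{mom}}
\newcommand{\tail}{\mathrm{tail}}

\begin{document}

\title{Efficient censoring estimators for heavy-tail count distributions, up to the Poisson boundary of the stable family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censoring is used to construct, from the probability generating function, an estimator which is asymptotically efficient uniformly on compact parameter sets, light-tailed boundary included, for a class containing the discrete stable and discrete Linnik families. At the Poisson boundary the optimal rate for the stable index is shown to be $n\log\log n/\log n$ rather than $\sqrt n$, and the optimal limit law is Poisson.
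\end{abstract}

\section{Introduction}

Many models for heavy-tailed counts are specified by a simple probability generating function (p.g.f.), while their probability mass function (p.m.f.) is awkward and their mean is infinite. The main example is the discrete stable family $\mathcal{DS}(a,\lambda)$ of \cite{Steutel}, with p.g.f. $\exp(-\lambda(1-s)^a)$, which is Poisson for $a=1$. Estimators based on the empirical p.g.f. were studied by \cite{Marcheselli} and \cite{Doray}. \cite{DiNoia} censored the observations at a geometric time and obtained strongly consistent and asymptotically normal estimators for two-parameter families whose censored moment equations can be inverted. \cite{Barabesi} extended the method to Laplace transforms and to more parameters. The limit theorems for these censoring estimators are pointwise, have rate $\sqrt n$, and make no claim of optimality.

At a fixed parameter with finite Fisher information, it is known that efficiency can be approached or reached by enlarging the set of moment conditions \citep{Feuerverger,CF,CK}. This amounts to projecting the score, an idea of \cite{Kagan} which \cite{Slamova} applied to discrete stable laws. That theory does not cover the passage from heavy to light tails, where the information diverges. For continuous stable laws close to the normal one, the divergence was studied by \cite{DuMouchel}, \cite{Nagaev} and \cite{Matsui}. For mixtures of a known light-tailed law and a known heavy-tailed law, \cite{Battey} describe the maximum likelihood estimator when the heavy component is absent. We are not aware of an optimal rate, or of a uniformly efficient estimator, for the discrete stable index near $a=1$.

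Both are provided here. The main result, Proposition \ref{main}, gives the limit law of a single estimator in every asymptotic regime, and Proposition \ref{lower} shows that these laws are optimal. For $\mathcal{DS}(a,\lambda)$, the estimator is asymptotically normal with the Cram\'er--Rao covariance whenever $1-a$ is of larger order than $\log n/(n\log\log n)$. Closer to the boundary its error has this order and its limit is Poisson. By contrast, the index estimator of \cite{DiNoia} has error of order $n^{-1/2}$ there, and its relative efficiency tends to zero as $a\to1$.

Section \ref{sec:gen} treats general regular families and Section \ref{sec:bound} the boundary. Section \ref{sec:appl} specializes the results to discrete stable and Linnik laws, and Section \ref{sec:disc} discusses their scope. The Appendix contains the proofs.

\section{Efficient estimation by censoring}\label{sec:gen}

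Let $X_1,\dots,X_n$ be independent copies of a count random variable (r.v.) $X$ with p.m.f. $f_\theta$ and p.g.f. $g_\theta$, where $\theta\in\Theta\subset\mathbb R^d$. Their empirical versions are $\widehat f$ and $\widehat g$. The true parameter will often be a sequence $\theta_n\to\theta\in\Theta$, since a limit valid along all such sequences is uniform on compact sets.

The family is called \emph{regular} if $\Theta$ is open, $\theta\mapsto\phi_\theta=\sqrt{f_\theta}$ is injective and continuously differentiable into $\ell^2$, and $I(\theta)=\E_\theta[S_\theta S_\theta^\top]$ is nonsingular. Here the score is defined by $\dot\phi_\theta=S_\theta\phi_\theta/2$. Where $\phi_\theta(x)=0$, also $\dot\phi_\theta(x)=0$, and we put $S_\theta(x)=0$.

We start from a pilot estimator $\widetilde\theta$ with values in $\Theta\cap n^{-1/2}\mathbb Z^d$ such that
\begin{equation}\label{pilot}
\widetilde\theta\to\theta\ \text{ a.s. under }\theta,\qquad
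\sqrt n(\widetilde\theta-\theta_n)=O_P(1)\ \text{ under every }\theta_n\to\theta\in\Theta .
\end{equation}
A pilot which uses only $g_\theta$ is constructed in the Appendix. Let $p_*$ be the largest $p\in\{2^{-1},2^{-2},\dots\}$ with $\widehat g(1-p)\ge1/e$. This is a rounded form of the rule of \cite{DiNoia}; any other rule with these possible values and $1/p_*=O_P(1)$ would do. For $p\in\,]0,1[$ and an integer $m$, put
\[
b(x)=(b_0(x),\dots,b_m(x))^\top,\qquad b_j(x)=x^j(1-p)^x .
\]
For $j\ge1$, $\E[b_j(X)]$ is the $j$-th moment of the geometrically censored r.v. Moreover,
\[
\E[b_j(X)]=\Big(s\frac{d}{ds}\Big)^{j}g_\theta(s)\Big|_{s=1-p},\qquad
\E[b_j(X)b_k(X)]=\Big(s\frac{d}{ds}\Big)^{j+k}g_\theta(s)\Big|_{s=(1-p)^2}.
\]
Thus the mean $M$ of $b(X)$, its Jacobian $D$ in $\theta$ and the covariance matrix $V$ of $b(X)$ are obtained by differentiating the p.g.f. Evaluate them at $\theta=\widetilde\theta$, $p=p_*$ and $m=m_n$, where $m_n\to\infty$ is any deterministic sequence. With $V^+$ the Moore--Penrose inverse, define
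\begin{equation}\label{mom}
\widetilde I=D^\top V^+D,\qquad
\widehat\theta_\mom=\widetilde\theta+\widetilde I^{-1}D^\top V^+\Big(\frac1n\sum_{i=1}^nb(X_i)-M\Big).
\end{equation}
As a safeguard, here and in \eqref{tail} below, an estimate which is undefined, outside $\Theta$, or farther than $n^{-1/4}$ from $\widetilde\theta$ is replaced by $\widetilde\theta$.

\begin{prop}\label{general}
In a regular family $\widehat\theta_\mom$ is strongly consistent. Under $\theta_n\to\theta\in\Theta$, $\widetilde I\to I(\theta)$ in probability and $\sqrt n(\widehat\theta_\mom-\theta_n)$ converges in distribution to $\mathcal N(0,I(\theta)^{-1})$.
\end{prop}

Proposition \ref{general} combines Kagan's projection with Le Cam's one-step method. It replaces the inversion formulas and the expansion of $p_*$ assumed in Proposition 2 of \cite{DiNoia} by regularity, and it reaches the Cram\'er--Rao bound in any dimension. Its proof is arranged so as to remain valid when the information diverges slowly, which is needed next.

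\section{Efficient estimation up to the light-tailed boundary}\label{sec:bound}

Let $N$ be a count r.v. with p.m.f. $q_\eta$, p.g.f. $G_\eta$, mean $\mu_\eta$ and tail $Q_\eta(k)=P(N\ge k)$, where $\eta$ ranges over an open set $H\subset\mathbb R^{d-1}$. We consider
\begin{equation}\label{class}
g_\theta(s)=G_\eta\big(1-(1-s)^a\big),\qquad\theta=(a,\eta)\in\Theta=\,]0,1]\times H .
\end{equation}
The mean of $X$ is infinite for $a<1$, while $X$ has the law of $N$ for $a=1$. The following condition is assumed throughout this section.

\medskip\noindent
(N) The map $\eta\mapsto q_\eta$ is injective and each $q_\eta(k)$ is positive and $C^2$ in $\eta$. For some $c,C>0$, locally uniformly in $\eta$,
\[
q_\eta(k)\ge c\,Q_\eta(k),\qquad|\nabla_\eta^r\log q_\eta(k)|\le C(1+k)^C\qquad(k\ge0,\ r=1,2).
\]
With $\zeta_\eta=\nabla_\eta\log q_\eta$, the matrix $\mathcal I(\eta)=\E[\zeta_\eta(N)\zeta_\eta(N)^\top]$ is nonsingular.

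\medskip
The behaviour near $a=1$ is governed by the upper quantiles
\[
u_\eta(y)=\min\{k\ge1:Q_\eta(k)\le y\}.
\]

\begin{prop}\label{info}
A pilot satisfying \eqref{pilot} exists on $\Theta$, and the subfamily with $a<1$ is regular. If $\theta_n=(a_n,\eta_n)\to(1,\eta)\in\Theta$ with $a_n<1$, then $R_nI(\theta_n)R_n\to\Id$, where
\[
R_n=\operatorname{diag}\big(\sigma_n,\mathcal I(\eta)^{-1/2}\big),\qquad
\sigma_n^2=\frac{(1-a_n)\,u_{\eta_n}(1-a_n)}{\mu_{\eta_n}} .
\]
\end{prop}

The proof shows that almost all the information on $a$ lies in the number of observations beyond a level slightly above $u_\eta(1-a)$. We therefore censor at an estimate of that level. Write $T_\theta(k)=P_\theta(X\ge k)$, let $\widehat T$ be its empirical version and let $\widetilde\theta=(\widetilde a,\widetilde\eta)$. Put
\[
\widehat t=\min\big\{k\ge2:\ k\,Q_{\widetilde\eta}(k)\le\widehat T(k)+1/n\big\},
\]
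and define $\widehat\theta_\tail=(\widehat a_\tail,\widehat\eta_\tail)$ by
\begin{equation}\label{tail}
\begin{split}
\widehat a_\tail&=\max\big\{a\in\,]0,1]:\ T_{(a,\widetilde\eta)}(\widehat t\,)\ge\widehat T(\widehat t\,)\big\},\\
\widehat\eta_\tail&=\widetilde\eta+\mathcal I(\widetilde\eta)^{-1}\sum_{x<\widehat t}\zeta_{\widetilde\eta}(x)\big(\widehat f(x)-f_{(\widehat a_\tail,\widetilde\eta)}(x)\big).
\end{split}
\end{equation}
Only the first $\widehat t$ Taylor coefficients of the p.g.f. are involved, and $\widehat t=O_P(\log n)$ near the boundary. With $\delta_n=\max(1/m_n,n^{-1/8})$, the proposed estimator is
\[
\widehat\theta=(\widehat a,\widehat\eta)=
\begin{cases}\widehat\theta_\mom&\text{if }1-\widetilde a>\delta_n,\\ \widehat\theta_\tail&\text{otherwise.}\end{cases}
\]

\begin{prop}\label{main}
The estimator $\widehat\theta$ is strongly consistent on $\Theta$. Let $\theta_n=(a_n,\eta_n)\to(a,\eta)\in\Theta$ and put
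\[
c_n=\frac{n\mu_{\eta_n}}{u_{\eta_n}(1/n)},\qquad\kappa_n=c_n(1-a_n).
\]
\begin{itemize}
\item[(i)] If $\kappa_n\to\infty$, then $(nI(\theta_n))^{1/2}(\widehat\theta-\theta_n)$ converges in distribution to $\mathcal N(0,\Id)$.
\item[(ii)] If $\kappa_n\to\kappa\in[0,\infty[$, then $[c_n(1-\widehat a),\sqrt n(\widehat\eta-\eta_n)]$ converges in distribution to $[\Pi,Z]$, where $\Pi$ is Poisson with mean $\kappa$ and $Z\sim\mathcal N(0,\mathcal I(\eta)^{-1})$ is independent of $\Pi$. If $\kappa=0$, then $P(\widehat a=1)\to1$.
\end{itemize}
\end{prop}

Every sequence in a compact subset of $\Theta$ has a subsequence covered by (i) or (ii). To state the resulting optimality, define for an estimator $\check\theta$, a set $K\subset\Theta$ and $L>0$
\[
\mathcal R_{n,L}(\check\theta)=\sup_{\theta\in K,\ a<1}\E_\theta\big[L\wedge n(\check\theta-\theta)^\top I(\theta)(\check\theta-\theta)\big].
\]

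\begin{prop}\label{lower}
Let $\check\theta=(\check a,\check\eta)$ be any sequence of estimators.
\begin{itemize}
\item[(i)] If $K\subset\Theta$ is compact with nonempty interior, possibly meeting $\{a=1\}$, then
\[
\lim_{L\to\infty}\limsup_n\mathcal R_{n,L}(\widehat\theta)=d\le\lim_{L\to\infty}\liminf_n\mathcal R_{n,L}(\check\theta).
\]
\item[(ii)] Fix $\eta_n=\eta$. Every subsequence has a further subsequence along which, for all $\kappa>0$, the law of $c_n(1-\check a)$ under $(1-\kappa/c_n,\eta)$ converges to
\[
\sum_{k\ge0}e^{-\kappa}\frac{\kappa^k}{k!}\,\Lambda_k,
\]
where the $\Lambda_k$ are laws on $[-\infty,\infty]$ not depending on $\kappa$. Consequently $c_n(1-\check a)\to\kappa$ in probability for at most one $\kappa>0$. If the limit has mean $\kappa$ for all $\kappa$ in an open interval, then its variance is at least $\kappa$, with equality only if it is Poisson.
\end{itemize}
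\end{prop}

Thus the rate $c_n$ cannot be improved. The condition $\kappa_n\to\infty$ is sharp as well: the conclusion of Proposition \ref{main}(i) for an interval of finite $\kappa$ would give $c_n(1-\check a)$ the limit $\mathcal N(\kappa,\kappa)$, which no estimator can achieve.

A confidence set $\mathcal C_n$ for $a$ is obtained as follows. If $1-\widetilde a>\delta_n$, take the normal interval of level $1-\alpha$ with centre $\widehat a$ and variance $(\widetilde I^{-1})_{11}/n$. Otherwise, following \cite{Garwood}, take all $a$ for which a Poisson r.v. $\Pi$ with mean $nT_{(a,\widetilde\eta)}(\widehat t\,)$ satisfies $P(\Pi\le k)>\alpha/2$ and $P(\Pi\ge k)>\alpha/2$ at $k=n\widehat T(\widehat t\,)$.

\begin{cor}\label{ci}
For every compact $K\subset\Theta$, $\liminf_n\inf_{\theta\in K}P_\theta(a\in\mathcal C_n)\ge1-\alpha$. In case (ii) of Proposition \ref{main}, the diameter of $\mathcal C_n$ is $O_P(1/c_n)$.
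\end{cor}

\section{Application to the discrete stable and Linnik families}\label{sec:appl}

The family $\mathcal{DS}(a,\lambda)$ has the form \eqref{class} with $N$ Poisson \citep{Devroye}. The discrete Linnik family, with p.g.f. $(1+\lambda(1-s)^a/\beta)^{-\beta}$, corresponds to a negative binomial $N$. Its shape $\beta>0$ may be known or unknown.

\begin{cor}\label{ds}
Propositions \ref{info}--\ref{lower} and Corollary \ref{ci} hold for both families. With $\eps_n=1-a_n$, for the discrete stable family
\[
c_n\sim\frac{\lambda\,n\log\log n}{\log n},\qquad
\sigma_n^2\sim\frac{\eps_n\log(1/\eps_n)}{\lambda\log\log(1/\eps_n)},\qquad\mathcal I(\lambda)^{-1}=\lambda,
\]
and for the discrete Linnik family
\[
c_n\sim\frac{\lambda\log(1+\beta/\lambda)\,n}{\log n},\qquad
\sigma_n^2\sim\frac{\eps_n\log(1/\eps_n)}{\lambda\log(1+\beta/\lambda)} .
\]
\end{cor}

For comparison, Corollary 1 of \cite{DiNoia} omits the curve $\lambda=2^a$, and for $\lambda\ne2$ the asymptotic variance of its index estimator has a positive limit as $a\to1$. For $\lambda>2$, for instance, this limit is $e^{1/\lambda}(1-\lambda^{-1}+\lambda^{-2})-1$. Corollary \ref{ds} covers every $(a,\lambda)$, and the corresponding variance $\sigma_n^2$ tends to zero. For Poisson data, $\widehat a$ equals $1$ with probability tending to one, and $\widehat\lambda$ has the same limit law as the sample mean.

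\section{Discussion}\label{sec:disc}

In the class \eqref{class}, estimation through censoring loses nothing to first order against any other method, including maximum likelihood. The uniformity holds on compact sets, so sequences with $a_n\to0$ or $\lambda_n\to\infty$ are not covered. All the results are asymptotic and no simulation study has been carried out. Since $u_\eta(1/n)$ grows at most logarithmically, the equivalents in Corollary \ref{ds} may be inaccurate for moderate $n$; neither the estimator nor the confidence set uses them.

\appendix
\section*{Appendix}
\section{Proofs}

We write $\|\cdot\|$ for the norm of $\ell^2$, $\|\cdot\|_r$ for that of $L^r(P)$ and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. Constants may change from line to line.

Le Cam's discretization argument is used repeatedly \citep[see][Section 5.7]{vdV}. With probability arbitrarily close to one, $(\widetilde\theta,p_*)$ belongs to a deterministic set of bounded cardinality. By a union bound, to show that a remainder is $o_P(1)$ it suffices to replace $p_*$ by a fixed $p$ and $\widetilde\theta$ by a deterministic $\theta_n'=\theta_n+O(n^{-1/2})$.

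The safeguard and \eqref{pilot} give strong consistency. We show that the estimators without safeguard are within $O_P(n^{-1/2})$ of $\theta_n$ whenever they are used, so the safeguard can be ignored in the limit laws.

\subsection*{Construction of the pilot}
We use Le Cam's minimum distance construction \citep[see][Section 2.5]{BKRW}. Suppose that $\theta\mapsto g_\theta\in C[0,1]$ is injective and $C^1$, with injective derivative. This holds in a regular family, because $\theta\mapsto f_\theta\in\ell^1$ is $C^1$ and $I(\theta)$ is nonsingular. Then $\|g_\vartheta-g_{\vartheta'}\|_\infty\ge c|\vartheta-\vartheta'|$ on each compact set. Indeed, pairs for which the ratio tends to zero would have a common limit point, at which the derivative is not injective.

Exhaust $\Theta$ by compact sets $K_j$, each contained in the interior of the next relative to $\Theta$. Let $\widehat\jmath$ be the least $j$ with $\min_{K_j}\|\widehat g-g_\vartheta\|_\infty\le n^{-1/4}$, or $1$ if there is none. Take a measurable minimizer over $K_{\widehat\jmath+1}$ and round it to a nearest point of $\Theta\cap n^{-1/2}\mathbb Z^d$.

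By summation by parts, $\|\widehat g-g_{\theta_n}\|_\infty$ is at most the Kolmogorov distance between the empirical and true laws, which exceeds $y$ with probability at most $2e^{-2ny^2}$ \citep{Massart}. Let $j_0$ be the least index with $\theta\in K_{j_0}$. Then $\widehat\jmath\in\{j_0,j_0+1\}$ with probability tending to one, and eventually a.s. if $\theta_n=\theta$. In that case, for large $n$, $\theta_n\in K_{\widehat\jmath+1}\subset K_{j_0+2}$, and the minimizer is within $C\|\widehat g-g_{\theta_n}\|_\infty$ of $\theta_n$. This proves \eqref{pilot}. Since $\|\widehat g-g_\theta\|_\infty\to0$ in probability, we also have $1/p_*=O_P(1)$.

\subsection*{Proof of Proposition \ref{general}}
Fix $p$ and let $\mathcal B_m$ be the span of $1,b_0,\dots,b_m$.

\begin{lem}\label{approx}
There are $C$ and $\varrho<1$, depending only on $p$, such that every function $h$ on $\mathbb N_0$ vanishing on $\{x\ge t\}$ is within uniform distance $C2^t\varrho^m\max|h|$ of $\mathcal B_m$.
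\end{lem}

\begin{proof}
Let $s=1-p$ and let $\varphi(w)=(s+w)/(1+sw)$, an automorphism of the unit disc. In the discrete Laguerre expansion $\varphi(w)^x=\sum_je_j(x)w^j$, we have $|e_j(x)|\le1$ by Cauchy's estimate, and $e_j(x)$ is $s^x$ times a polynomial in $x$ of degree at most $j$. Put $\varrho=\max_{|z|=1/2}|\varphi^{-1}(z)|<1$. For $|z|=1/2$,
\[
\Big|z^x-\sum_{j\le m}e_j(x)\varphi^{-1}(z)^j\Big|\le\frac{\varrho^{m+1}}{1-\varrho}.
\]
Multiply by $z^{-k}$ and average over the circle. This approximates $\one_{\{x=k\}}$ by an element of $\mathcal B_m$ within $2^k\varrho^{m+1}/(1-\varrho)$. Now sum over $k<t$.
\end{proof}

In the next lemma, primed quantities are evaluated at $\theta_n'$ and unprimed ones at $\theta_n$. The two sequences need not converge within the regular family.

\begin{lem}\label{onestep}
Let $\theta_n,\theta_n'$ be deterministic points of a regular family. Put $\Delta=\theta_n-\theta_n'$, $\chi=\Delta^\top S'$ and $\psi=(D')^\top(V')^+(b-M')$. Suppose that
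\begin{align*}
&\text{\rm(a) }\|\phi-\phi'-\Delta^\top\dot\phi'\|=o(n^{-1/2}),&&\text{\rm(b) }\E'[\chi^2\wedge\chi^4]=o(1/n),\\
&\text{\rm(c) }\|I^{-1/2}(\dot\phi-\dot\phi')\|\to0,&&\text{\rm(d) }\E'\big[|(I')^{-1/2}(S'-\psi)|^2\big]\to0 .
\end{align*}
Compute \eqref{mom} with $\widetilde\theta=\theta_n'$ and $p_*=p$. Then $I^{-1/2}\widetilde I I^{-1/2}\to\Id$, and $\vartheta=\widehat\theta_\mom$ satisfies
\begin{equation}\label{lin}
(nI)^{1/2}(\vartheta-\theta_n)=\frac1{\sqrt n}\sum_{i=1}^nI^{-1/2}S(X_i)+o_P(1).
\end{equation}
\end{lem}

\begin{proof}
Since $D'=\operatorname{Cov}'(b,S')$, $\psi$ is the componentwise projection of $S'$ on $\mathcal B_m$ in $L^2(f')$. Hence $\widetilde I=\E'[\psi\psi^\top]$ and $\widetilde I\Delta=\E'[\psi\chi]$. Put $\bar\psi=I^{-1/2}\psi$ and $\bar S=I^{-1/2}S$. By (c), $I^{-1/2}I'I^{-1/2}\to\Id$, so (c) and (d) give $\|\bar\psi\phi'-\bar S\phi\|\to0$. This proves the first claim. As $\widehat\theta_\mom-\theta_n=\widetilde I^{-1}(n^{-1}\sum\psi(X_i)-\E'[\psi\chi])$, it remains to prove
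\begin{equation}\label{rest}
\frac1{\sqrt n}\sum_{i=1}^n\big(\bar\psi(X_i)-\bar S(X_i)-\E'[\bar\psi\chi]\big)=o_P(1).
\end{equation}

On $\{f'>0\}$ write $W=\phi/\phi'-1=\chi/2+\omega$. By (a), $\E'[\omega^2]+P(f'(X)=0)=o(1/n)$, so (b) gives $\E'[W^2\wedge W^4]=o(1/n)$. Choose $\tau_n\to0$ so slowly that this expectation is $o(\tau_n^4/n)$, and let $A=\{f'>0,\ |W|\le\tau_n\}$. Then $\E'[(1+W^2)\one_{A^c}]=o(1/n)$, and hence $P(X\notin A)=o(1/n)$. Moreover,
\[
(1+W)^2\one_A-1-\chi=2\omega+W^2\one_A-(1+2W)\one_{A^c}
\]
has norm $o(n^{-1/2})$ in $L^2(f')$. Since $\E'[\bar\psi]=0$ and $\E[\bar S]=0$, the Cauchy--Schwarz inequality gives
\[
\E[\bar\psi\one_A]=\E'[\bar\psi\chi]+o(n^{-1/2}),\qquad\E[\bar S\one_A]=o(n^{-1/2}).
\]
Also $\|(\bar\psi-\bar S)\one_A\phi\|\le\tau_n\|\bar\psi\phi'\|+\|\bar\psi\phi'-\bar S\phi\|\to0$. All observations lie in $A$ with probability tending to one, so Chebyshev's inequality applied to $(\bar\psi-\bar S)\one_A$ gives \eqref{rest}.
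\end{proof}

Now let $\theta_n\to\theta\in\Theta$ and $\theta_n'=\theta_n+O(n^{-1/2})$. Conditions (a) and (c) follow from regularity. For (b),
\[
n\E'[\chi^2\wedge\chi^4]\le C\sum_x|\dot\phi'(x)|^2\big(1\wedge\chi(x)^2\big)\to0,
\]
because $\dot\phi'\to\dot\phi_\theta$ in $\ell^2$, $\chi(x)\to0$ where $\phi_\theta(x)>0$, and $\dot\phi_\theta(x)=0$ elsewhere. The same argument gives Lindeberg's condition for the sum in \eqref{lin}.

For (d), fix $\gamma>0$. Finitely supported functions are dense in $L^2(f_\theta)$, so Lemma \ref{approx} provides a bounded $h$, with components in some $\mathcal B_m$, such that $\|2\dot\phi_\theta-h\phi_\theta\|<\gamma$. This inequality persists at $\theta_n'$ for large $n$, and $\psi$ approximates $S'$ at least as well as $h$ once $m_n\ge m$. Lemma \ref{onestep} and the Central Limit Theorem conclude the proof.\qed

\subsection*{Proof of Proposition \ref{info}}
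Write $\eps=1-a$ and omit parameter subscripts when no confusion can arise. All bounds are uniform for $a\ge a_0>0$ and $\eta$ in a closed ball of $H$. By (N), $Q(k+1)\le\rho Q(k)$ for some $\rho<1$. Hence all moments of $N$ and $\zeta(N)$ are bounded, and
\begin{equation}\label{quant}
|u(y)-u(y')|\le1+C|\log(y/y')|,\qquad u(y)\to\infty,\quad u(y)=O(\log(1/y))\quad\text{as }y\to0 .
\end{equation}

\emph{Identifiability.} As $s\to1$, $1-g_\theta(s)\sim\mu(1-s)^a$. Thus $g_\theta$ determines $a$, and then $\eta$. The map $\theta\mapsto g_\theta\in C[0,1]$ is $C^1$ on $\Theta$. With $y=(1-s)^a\to0$, we have $\partial_ag_\theta\sim(\mu/a)y\log(1/y)$ and $\nabla_\eta g_\theta=O(y)$. Together with the nonsingularity of $\mathcal I$, this shows that the derivative is injective. The construction of the pilot therefore applies.

\emph{Scores.} We may take $X=\xi_1+\dots+\xi_N$, where the $\xi_i$ are independent Sibuya r.v.s, independent of $N$, with p.g.f. $\Gamma(s)=1-(1-s)^a$. They satisfy, for $j\ge1$,
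\begin{equation}\label{sib}
P(\xi=j)=\frac a{j!}\prod_{l=1}^{j-1}(l-a),\qquad P(\xi>j)=\prod_{l=1}^j\Big(1-\frac al\Big)\le(j+1)^{-a}.
\end{equation}
Given $N$, the number $J$ of summands with $\xi_i\ge2$ is binomial with parameters $N$ and $\eps$. In particular $X\ge N$ and $P(X\ne N)\le\mu\eps$. For $a<1$, the scores of $(N,\xi_1,\dots,\xi_N)$ for $\eta$ and $a$ are
\[
\zeta(N)\qquad\text{and}\qquad-\frac J\eps+\frac Na-\sum_{i=1}^N\sum_{l=2}^{\xi_i-1}\frac1{l-a}.
\]
The inner sum is at most $1+\log\xi_i$, whose moments are bounded by \eqref{sib}. The second derivatives of this log-likelihood are bounded by $C(1+N)^C/\eps^2$.

Each value of $X$ arises from finitely many configurations. Hence $\dot f/f$ and $\ddot f/f$ are the conditional expectations, given $X$, of the same ratios for the complete data. Denote by $S_a,S_\eta$ the components of the score of $X$. Since $\ddot\phi=\phi\,(\ddot f/(2f)-SS^\top/4)$, Jensen's inequality gives
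\begin{equation}\label{mombound}
\|S_\eta\|_4\le C,\qquad\|S_a\|_4\le C/\eps,\qquad\|\ddot\phi\|\le C/\eps^2,\qquad\big\|\eps S_a+\E[J|X]\big\|_2\le C\eps .
\end{equation}
By Taylor's formula and Minkowski's inequality, $\phi$ is $C^1$ into $\ell^2$ for $a<1$. With the previous paragraph, this proves regularity. The first bound in \eqref{mombound} also holds for $a=1$, and H\"older's inequality yields
\begin{equation}\label{Teta}
|\nabla_\eta T_\theta(k)|\le C\,T_\theta(k)^{3/4}.
\end{equation}

\emph{Dependence on $a$.} For $k\ge2$, the sum of the absolute values of the first $k$ coefficients of a power series is submultiplicative. It is at most $1$ for $\Gamma$, and at most $C\log^rk$ for $\partial_a^r\Gamma=-(1-s)^a\log^r(1-s)$. Differentiating $G(\Gamma)$ gives
\begin{equation}\label{fa}
\sum_{x<k}|\partial_a^rf_\theta(x)|\le C\log^rk\qquad(r=1,2).
\end{equation}
The derivative in $a$ of $\sum_{k\ge1}T_\theta(k)s^{k-1}=(1-g_\theta(s))/(1-s)$ at $a=1$ is $G'(s)\log(1-s)$. Therefore, by \eqref{fa},
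\begin{equation}\label{Ta}
-\partial_aT_\theta(k)=\frac{\ell_k}k+O(\eps\log^2k),\qquad
T_\theta(k)=Q(k)+\frac{\eps\ell_k}k+O(\eps^2\log^2k),
\end{equation}
where $\ell_k=\sum_{j=1}^{k-1}jq(j)\,k/(k-j)$. Since $1\le k/(k-j)\le1+j$, we have $q(1)\le\ell_k\le C$ and $\ell_k\to\mu$ uniformly.

\emph{Approximation of the score.} Let $\theta_n\to(1,\eta)$. Suppose that $t\to\infty$ and $\eps t^r\to0$ for every $r$, where $\eps=0$ is allowed. Then
\begin{equation}\label{etascore}
\|S_\eta-\zeta(N)\|_2\le\|\zeta(X)\one_{\{X<t\}}-\zeta(N)\|_2\le Ct^C\eps^{1/2}+C(\eps+Q(t))^{1/4}\to0,
\end{equation}
the first inequality because $S_\eta=\E[\zeta(N)|X]$.

Now let $\eps>0$ and $u=u(\eps)$. Let $t\sim u$ satisfy $Q(t)=o(\eps/u)$, as $t=u+\lceil\sqrt u\,\rceil$ does. Put $B=\one_{\{X\ge t\}}$ and $\pi=\E[B]$. By \eqref{Ta}, $\pi\sim\mu\eps/u$. We claim that
\begin{equation}\label{ascore}
\Big\|\sigma_nS_a-\frac{\pi-B}{\sqrt\pi}\Big\|_2\to0 .
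\end{equation}
Put $k=u-\lceil\sqrt u\,\rceil$. For $x<k$,
\[
f(x)\ge a^xq(x)\ge c\,Q(k)\ge c\,\rho^{-\sqrt u}Q(u-1)\ge c\,\rho^{-\sqrt u}\eps .
\]
Hence \eqref{fa} gives
\[
\eps^2\E[S_a^2\one_{\{X<k\}}]=\eps^2\sum_{x<k}\frac{(\partial_af(x))^2}{f(x)}\le C\eps\rho^{\sqrt u}\log^2u=o(\eps/u).
\]
On the other hand, $\E[J^2\one_{\{J\ge2\}}]=O(\eps^2)$ and $P(N<k\le X)=T(k)-Q(k)$. By \eqref{Ta},
\[
\E[J^2\one_{\{X\ge k\}}]\le T(k)-Q(k)+\eps\E[N\one_{\{N\ge k\}}]+O(\eps^2)=(1+o(1))\mu\eps/u .
\]
By the last bound in \eqref{mombound}, the same upper estimate holds for $\eps^2\E[S_a^2\one_{\{X\ge k\}}]$. Thus $\E[(\sigma_nS_a)^2]\le1+o(1)$. Further, $\E[(\pi-B)^2]/\pi\le1$, and by \eqref{Ta}
\[
\E\Big[\sigma_nS_a\frac{\pi-B}{\sqrt\pi}\Big]=-\frac{\sigma_n}{\sqrt\pi}\,\partial_aT(t)\to1 .
\]
Expanding the square proves \eqref{ascore}. Finally $|\E[\zeta(N)B]|/\sqrt\pi\le C\pi^{1/4}\to0$, so \eqref{etascore} and \eqref{ascore} give $R_nI(\theta_n)R_n\to\Id$.\qed

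\subsection*{Proof of Proposition \ref{main}}
If $a<1$, then $\widehat\theta=\widehat\theta_\mom$ with probability tending to one, and the proof of Proposition \ref{general} applies. Assume therefore $\eps=1-a_n\to0$. Quantities without a parameter subscript refer to $\theta_n$. Put
\[
v_n=u(1/n),\qquad u_n=u(\eps+1/n),\qquad r_n=\eps/u_n+1/n .
\]
By \eqref{quant}, $u_n=O(\log n)$ and $(\eps+1/n)u_n^r\to0$ for every $r$. In case (i), $u_n\le v_n$ implies $n\eps/u_n\to\infty$, so $u_n\sim u(\eps)$ and $r_n\sim\eps/u_n$. In case (ii), $u_n=v_n+O(\log v_n)\sim v_n$ and $r_n\asymp1/n$.

In case (i), Proposition \ref{info} shows that \eqref{lin} is equivalent to
\begin{equation}\label{linR}
\sqrt nR_n^{-1}(\vartheta-\theta_n)=\frac1{\sqrt n}\sum_{i=1}^nR_nS(X_i)+o_P(1).
\end{equation}

\emph{Step 1: the censoring level.} Call a deterministic integer sequence $t$ \emph{admissible} if $t\sim u_n$ and $Q(t)=o(r_n)$. An example is $t^\circ=u_n+\lceil\sqrt{u_n}\,\rceil$. We show that, with probability arbitrarily close to one for large $n$, $\widehat t$ equals one of finitely many admissible sequences.

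Represent the uniform order statistics $U_{(i)}$ as normalized sums of exponential r.v.s. By the Strong Law of Large Numbers, $\max_inU_{(i)}/i$ and $\max_ii/(nU_{(i)})$ are $O_P(1)$. By the quantile transformation, $(\widehat T(k)+1/n)/(T(k)+1/n)$ and its reciprocal are then $O_P(1)$ uniformly in $k$.

For $2\le k\le2u_n$, \eqref{Ta} gives $T(k)\asymp Q(k)+\eps/k$. In the same range $Q_{\widetilde\eta}(k)\asymp Q(k)$ with probability tending to one, since $q\asymp Q$ and $|\log(q_{\widetilde\eta}(k)/q(k))|\le C(\log n)^C|\widetilde\eta-\eta_n|$. Put $w(k)=kQ(k)/(\eps/k+1/n)$. For a large constant $L$, the ratio
\[
\frac{kQ_{\widetilde\eta}(k)}{\widehat T(k)+1/n}\qquad\text{is within a factor $L$ of}\qquad\Big(\frac1k+\frac1{w(k)}\Big)^{-1}
\]
for all these $k$, with probability as close to one as desired. On this event, the inequality defining $\widehat t$ holds if $w(k)\le1/L$, and fails if $k\ge2L$ and $w(k)>2L$. For each fixed $k\ge2$ it also fails with probability tending to one, since the ratio tends to $k$.

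For $k<u_n$ we have $w(k)>k$, whereas $w(t^\circ)\le4u_n^2\rho^{\sqrt{u_n}}\to0$. Let $t^-\le t^\circ$ be the first $k\ge u_n$ with $w(k)\le2L$. For $k\ge u_n$ and large $n$,
\[
w(k+1)\le\rho(1+1/k)^2w(k)\le\tfrac{1+\rho}2\,w(k).
\]
It follows that $t^-\le\widehat t\le t^-+j_0$, for a constant $j_0$ depending on $L$. Each $t^-+j$ with $0\le j\le j_0$ is admissible, because $Q(t^-)\le2Lr_n/t^-$.

In Steps 2 and 3 we may thus replace $\widehat t$ by an admissible $t$, and $\widetilde\eta$ by a deterministic $\eta'=\eta_n+O(n^{-1/2})$.

\emph{Step 2: expansion of $\widehat a_\tail$.} By \eqref{Ta}, $\pi=T(t)=\mu\eps/u_n+o(r_n)$. Put $z_n=\sqrt{r_n/n}\le r_n$, so that $\widehat T(t)-\pi=O_P(z_n)$. Let $\Psi(y)=T_{(1-y,\eta')}(t)$. By \eqref{Teta}, $T_\theta(t)^{1/4}$ is Lipschitz in $\eta$. Hence $T_\theta(t)=O(r_n)$ on the segment from $(a_n,\eta_n)$ to $(a_n,\eta')$, and \eqref{Teta} gives
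\begin{equation}\label{Psi}
\Psi(\eps)=\pi+O(r_n^{3/4}n^{-1/2})=\pi+o(z_n).
\end{equation}
By \eqref{Ta}, for every fixed $L\ge1$,
\begin{equation}\label{slope}
\Psi'(y)=(1+o(1))\mu/u_n\quad\text{uniformly on }[0,Lu_nr_n].
\end{equation}
Now $\eps\le u_nr_n$, and $1-\widehat a_\tail$ is the least $y\ge0$ with $\Psi(y)\ge\widehat T(t)$. Inverting $\Psi$ gives
\begin{equation}\label{aexp}
1-\widehat a_\tail=\max\Big\{0,\ \eps+\frac{u_n}\mu\big(\widehat T(t)-\pi\big)+o_P(u_nz_n)\Big\}.
\end{equation}
In particular $\widehat a_\tail-a_n=O_P(u_nz_n)$.

\emph{Step 3: expansion of $\widehat\eta_\tail$.} Let $h(x)=\zeta_{\eta'}(x)\one_{\{x<t\}}$. For $\eta''$ between $\eta_n$ and $\eta'$ and $x<t$, we have $|\zeta_{\eta'}(x)-\zeta_{\eta''}(x)|\le Ct^Cn^{-1/2}\to0$. By \eqref{etascore}, $\|h(X)-\zeta_{\eta''}(N)\|_2\to0$ under $(a_n,\eta'')$, uniformly in $\eta''$. The sum in \eqref{tail} equals
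\[
\Big(\frac1n\sum_{i=1}^nh(X_i)-\E_{\theta_n}[h]\Big)+\big(\E_{\theta_n}[h]-\E_{(a_n,\eta')}[h]\big)+\big(\E_{(a_n,\eta')}[h]-\E_{(\widehat a_\tail,\eta')}[h]\big).
\]
The first term is $n^{-1}\sum\zeta(N_i)+o_P(n^{-1/2})$, where $N_i$ is the number of summands of $X_i$. The second is $\mathcal I(\eta)(\eta_n-\eta')+o(n^{-1/2})$, since the Jacobian of $\E_{(a_n,\eta'')}[h]$ in $\eta''$ is $\E[h(X)\zeta_{\eta''}(N)^\top]\to\mathcal I(\eta)$. By \eqref{fa} and Step 2, the third is $O_P(u_n^Cz_n)=o_P(n^{-1/2})$. Therefore
\begin{equation}\label{etaexp}
\sqrt n(\widehat\eta_\tail-\eta_n)=\mathcal I(\eta)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\zeta(N_i)+o_P(1).
\end{equation}

\emph{Step 4: case (i).} Here $u_nz_n=o(\eps)$, so the maximum in \eqref{aexp} equals its second argument with probability tending to one. Moreover, \eqref{ascore} holds for every admissible $t$, and $u_n/(\mu\sigma_n)\sim\pi^{-1/2}$. Together with \eqref{etascore} and \eqref{etaexp}, this shows that $\widehat\theta_\tail$ satisfies \eqref{linR}.

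By passing to subsequences, assume that either $\eps<\delta_n/2$ for all $n$, or $\eps\ge\delta_n/2$ for all $n$. In the first case $\widehat\theta=\widehat\theta_\tail$ with probability tending to one. In the second we check the conditions of Lemma \ref{onestep}.

Since $\eps\ge n^{-1/8}/2$, we have $1-a\sim\eps$ on the segment from $\theta_n$ to $\theta_n'$. Also $I(\theta_n)^{-1}$ is bounded. By \eqref{mombound}, the quantities in (a), (b) and (c) are respectively
\[
O(\eps^{-2}n^{-1})=O(n^{-3/4}),\qquad O(\eps^{-4}n^{-2})=O(n^{-3/2}),\qquad O(\eps^{-2}n^{-1/2})=O(n^{-1/4}).
\]
For (d), apply \eqref{etascore} and \eqref{ascore} at $\theta_n'$, with norming matrix $R_n'$. Up to a constant and an error $o(1)$ in $L^2(f')$, each component of $R_n'S'$ is a function bounded by $1/\eps$ and vanishing beyond $C\log(1/\eps)$. By Lemma \ref{approx} and $\eps\ge1/(2m_n)$, its uniform distance from $\mathcal B_{m_n}$ is at most $(2m_n)^C\varrho^{m_n}\to0$. As $(I')^{-1/2}(R_n')^{-1}$ is bounded, (d) follows.

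Thus $\widehat\theta_\mom$ also satisfies \eqref{linR} in the second case, and so $\widehat\theta$ does in both. The summands in \eqref{linR} may be replaced by copies of $[(\pi-B)/\sqrt\pi,\ \mathcal I(\eta)^{-1/2}\zeta(N)]$, whose fourth moment is $O(1/\pi)=o(n)$. Lyapunov's theorem gives the limit $\mathcal N(0,\Id)$. Every limit point of $I(\theta_n)^{1/2}R_n$ is orthogonal, and (i) follows.

\emph{Step 5: case (ii).} Now $\widehat\theta=\widehat\theta_\tail$ with probability tending to one. For every admissible $t$ we have $nT(t)\to\kappa$, so $\E|n\widehat T(t)-n\widehat T(t^\circ)|=n|T(t)-T(t^\circ)|\to0$. Hence \eqref{aexp} gives
\[
c_n(1-\widehat a)=n\widehat T(t^\circ)+o_P(1).
\]
Let $B=\one_{\{X\ge t^\circ\}}$. By H\"older's inequality $\E[B|\zeta(N)|]=O(n^{-3/4})$. For $y\in\mathbb R$ and $h\in\mathbb R^{d-1}$, it follows that
\[
\E\big[e^{iyB+ih^\top\zeta(N)/\sqrt n}\big]=1+\frac1n\Big(\kappa(e^{iy}-1)-\tfrac12h^\top\mathcal I(\eta)h+o(1)\Big).
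\]
Taking $n$-th powers and using \eqref{etaexp} gives the joint limit. If $\kappa=0$, then $\widehat T(\widehat t\,)=0$, and hence $\widehat a=1$, with probability tending to one.\qed

\subsection*{Proof of Proposition \ref{lower}}
(i) For the upper bound it suffices to consider sequences in $K$, with $a_n<1$, which fall under one of the cases of Proposition \ref{main}. In case (i) the quadratic form in $\mathcal R_{n,L}$ tends in law to $\chi^2_d$. In case (ii), by Proposition \ref{info}, it equals
\[
(1+o(1))\Big(\frac{v_n}{u(\eps)}\,\frac{(c_n(1-\widehat a)-\kappa_n)^2}{\kappa_n}+n(\widehat\eta-\eta_n)^\top\mathcal I(\eta)(\widehat\eta-\eta_n)\Big).
\]
If $\kappa>0$, then $u(\eps)\sim v_n$ and the limit is $(\Pi-\kappa)^2/\kappa+\chi^2_{d-1}$. If $\kappa=0$, then $u(\eps)\ge u_n\sim v_n$ and $P(\widehat a=1)\to1$, so the limit is $\chi^2_{d-1}$. Each limit has mean at most $d$, whence $\limsup_n\mathcal R_{n,L}(\widehat\theta)\le d$.

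For the lower bound, take an interior point $\theta$ of $K$ with $a<1$. In a regular family, the maximal risk near $\theta$ for a bowl-shaped loss of $\sqrt n$ times the error is asymptotically at least the mean loss under $\mathcal N(0,I(\theta)^{-1})$ \citep[Theorem 8.11]{vdV}. By continuity of $I$, $\liminf_n\mathcal R_{n,L}(\check\theta)\ge\E[L\wedge\chi^2_d]$, which tends to $d$.

(ii) Index the laws by $\kappa$, restricted to a compact interval of $]0,\infty[$ containing $1$. Let $t=v_n+\lceil\sqrt{v_n}\,\rceil$ and $B=\one_{\{X\ge t\}}$. Relation \eqref{ascore} applies along every sequence of such $\kappa$. Thus, uniformly,
\[
\E[\Var(S_a|B)]=o(\sigma_n^{-2})=o(c_n^2/n).
\]
For $j=0,1$, let $f_\kappa(\cdot|j)$ be the law of $X$ given $B=j$. Then $\|\partial_a\sqrt{f_\kappa(\cdot|j)}\|^2=\Var(S_a|B=j)/4$. The probabilities $P_\kappa(B=j)$ vary by bounded factors, and $a$ ranges over an interval of length $O(1/c_n)$. Integration in $a$ gives
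\[
\sum_{j=0,1}P_\kappa(B=j)\big\|\sqrt{f_\kappa(\cdot|j)}-\sqrt{f_1(\cdot|j)}\big\|^2=o(1/n).
\]
The left side is the squared Hellinger distance between $f_\kappa$ and $\bar f_\kappa=\sum_jP_\kappa(B=j)f_1(\cdot|j)$. The total variation distance between their $n$-fold products therefore tends to zero.

Under $\bar f_\kappa$, the conditional law $\Lambda_{n,k}$ of $c_n(1-\check a)$ given $n\widehat T(t)=k$ does not depend on $\kappa$, and $n\widehat T(t)$ is asymptotically Poisson with mean $\kappa$. A diagonal subsequence along which each $\Lambda_{n,k}$ converges to some $\Lambda_k$ gives the representation.

If the limit is the point mass at $\kappa$ for one $\kappa$, then every $\Lambda_k$ is that point mass, and the limit is the same for all other values. Finally, suppose that the limit has mean $\kappa$ on an open interval. Comparing power series in $\kappa$ shows that $\Lambda_k$ has mean $k$. The variance of the limit is then $\kappa+\sum_ke^{-\kappa}\kappa^k\Var(\Lambda_k)/k!$, which proves the last assertion.\qed

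\subsection*{Proof of Corollary \ref{ci}}
It suffices to consider the sequences of Proposition \ref{main}. If $a<1$, the coverage tends to $1-\alpha$ by Proposition \ref{general}. Otherwise, put $\nu=nT_{(a_n,\widetilde\eta)}(\widehat t\,)$ and $k=n\widehat T(\widehat t\,)$.

In case (i), $\nu\to\infty$ in probability, and \eqref{ascore} and \eqref{Psi} give
\[
\frac{\nu-k}{\sqrt\nu}=\frac1{\sqrt n}\sum_{i=1}^n\sigma_nS_a(X_i)+o_P(1).
\]
When $\eps\ge\delta_n/2$, the studentized first component of $\widehat\theta_\mom-\theta_n$ has the same expansion, by Lemma \ref{onestep}. The standardized Poisson distribution function tends uniformly to the normal one as its mean grows. So the coverage tends to $1-\alpha$, whichever branch is selected.

In case (ii), $(\nu,k)$ converges in law to $(\kappa,\Pi)$. The acceptance region is open in $[0,\infty[\,\times\mathbb N_0$ and contains $(\kappa,\Pi)$ with probability at least $1-\alpha$, so the Portmanteau Theorem applies. By \eqref{slope}, $nT_{(1-L/c_n,\widetilde\eta)}(\widehat t\,)\to L$ in probability for every $L>0$. By \eqref{sib}, $T_\theta$ is nonincreasing in $a$. As $k=O_P(1)$, we get $\mathcal C_n\subset[1-L/c_n,1]$ with probability arbitrarily close to one for large $L$.\qed

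\subsection*{Proof of Corollary \ref{ds}}
The ratio $q(k+1)/q(k)$ tends, locally uniformly, to $0$ in the Poisson case and to $\lambda/(\lambda+\beta)$ in the negative binomial case. This gives $q\ge cQ$. The first two derivatives of $\log q(k)$ are $O(1+k)$, and the parameters are determined by the mean $\mu=\lambda$ and the variance. The score for $\lambda$ is a nonconstant affine function of $k$. The score for $\beta$ is an affine function plus $\sum_{j<k}(\beta+j)^{-1}$, which is not affine. Hence $\mathcal I$ is nonsingular and (N) holds.

Finally, $\log(1/Q(k))$ is asymptotic to $k\log k$ in the first case and to $k\log(1+\beta/\lambda)$ in the second, locally uniformly. As $y\to0$, this gives $u(y)\sim\log(1/y)/\log\log(1/y)$ and $u(y)\sim\log(1/y)/\log(1+\beta/\lambda)$ respectively, and the stated equivalents follow.\qed

\end{document}
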